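# A short proof of the local convergence bound for aggregation-based two-grid methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of a theorem of Napov and Notay. Let a symmetric positive definite matrix be split into two nonnegative definite terms, one of them block diagonal with respect to a set of aggregates. The theorem bounds the approximation property constant, in any block diagonal norm, by the worst quality parameter of an aggregate. It also says when these parameters are finite and where they are attained. The bound and the necessity of the finiteness condition are obtained together from one continuity argument. For a symmetric positive definite global smoother, the link with the two-grid convergence factor is proved as well, by writing out the definition of an orthogonal projection twice.

## 1. Introduction

This note concerns two-grid methods for a linear system

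$$A\mathbf x=\mathbf b \tag{1.1}$$

whose $n\times n$ matrix is symmetric positive definite (SPD). With coarsening by aggregation, the unknowns are partitioned into small groups, and each group contributes one vector to the coarse space.

Napov and Notay [4, 5] showed that such a method can be assessed one aggregate at a time. Their main theorem [5, Theorem 3.2] assumes a splitting of $A$ into a block diagonal term and a remainder, both nonnegative definite. It makes three assertions:

- a global constant $\mu_D$ is at most the largest of certain local constants $\mu_D^{(k)}$;
- $\mu_D^{(k)}$ is finite exactly when the local null space lies in the local coarse space;
- in that case, for an aggregate with more than one node, $\mu_D^{(k)}$ is a maximum over the range of the local matrix.

A bound on the convergence factor then follows from the identity of Falgout, Vassilevski and Zikatanov [1], as extended by Notay [7].

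The shortest earlier argument we know for the first assertion is that of Xu, Zhang and Zikatanov [9, Theorem 6.2], who add up local best approximation estimates; see also [10]. They assume the null space condition and quote the two-grid identity. The related analysis of spectral coarse spaces in [3, Section 3.2] builds that condition into the coarse space, expands in local eigenvectors, assembles the global projector, and also quotes the identity. The identity itself can be derived by inverting an operator on the $A$-orthogonal complement of the coarse space [10, 11]. Other descriptions of the two-grid spectrum, some using bases of a complement, are found in [2, 7, 8].

Here we keep the summation step of [9], which takes one line and which we do not claim to improve. We simplify the two other parts of the proof. First, the local estimate is extended by continuity to the local null space. This single inequality gives both the global bound and the necessity of the null space condition, with no distinction between singular and nonsingular blocks and no local eigenvectors. Second, the two-grid eigenvalue problem and the eigenvalue problem behind the approximation constant are shown to be the same pair of linear conditions. No inverse formula or change of basis is needed. Only undergraduate linear algebra is used, and no proof relies on the cited works.

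Section 2 fixes the notation, and Section 3 contains the statements and their proofs. Two by-products are recorded in Section 4.

## 2. Two-grid schemes with aggregation

The unknowns are partitioned into $n_c<n$ aggregates, of sizes $n^{(k)}\ge1$, and are numbered aggregate by aggregate. We write $\mathbf v^{(k)}$ for the part of a vector $\mathbf v$ in the $k$-th aggregate. The prolongation is the $n\times n_c$ matrix

$$P=\operatorname{blockdiag}\big(\mathbf p^{(1)},\dots,\mathbf p^{(n_c)}\big),\qquad \mathbf p^{(k)}\in\mathbb R^{n^{(k)}}\setminus\{0\}. \tag{2.1}$$

Null spaces and ranges are denoted by $\mathcal N$ and $\mathcal R$.

For an SPD matrix $B$ and any $P$ of full column rank, let $\|\mathbf v\|_B^2=\mathbf v^TB\mathbf v$ and $\pi_B=P(P^TBP)^{-1}P^TB$. This is the $B$-orthogonal projector onto $\mathcal R(P)$; that is,

$$\mathbf y=(I-\pi_B)\mathbf x\quad\Longleftrightarrow\quad \mathbf x-\mathbf y\in\mathcal R(P)\ \text{ and }\ P^TB\mathbf y=0 . \tag{2.2}$$

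The same holds for complex vectors, with the complex range of $P$. The matrix $B(I-\pi_B)$ is symmetric, and Pythagoras' theorem gives

$$\mathbf v^TB(I-\pi_B)\mathbf v=\|(I-\pi_B)\mathbf v\|_B^2=\min_{\mathbf c\in\mathbb R^{n_c}}\|\mathbf v-P\mathbf c\|_B^2 . \tag{2.3}$$

The associated approximation property constant is

$$\mu_B=\max_{\mathbf v\in\mathbb R^n\setminus\{0\}}\frac{\mathbf v^TB(I-\pi_B)\mathbf v}{\mathbf v^TA\mathbf v}. \tag{2.4}$$

It is positive because $n_c<n$.

A two-grid cycle consists of $\nu_1$ steps with a smoother $M_1$, the Galerkin coarse grid correction, and $\nu_2$ steps with a smoother $M_2$. Its iteration matrix is

$$E_{TG}=(I-M_2^{-1}A)^{\nu_2}(I-\pi_A)(I-M_1^{-1}A)^{\nu_1}. \tag{2.5}$$

As in [5], the smoothing steps are collected in a global smoother $X$, assumed SPD, such that

$$I-X^{-1}A=(I-M_1^{-1}A)^{\nu_1}(I-M_2^{-1}A)^{\nu_2}. \tag{2.6}$$

## 3. Algebraic analysis

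We begin with the relation between the spectral radius $\rho(E_{TG})$ and the constants (2.4), which goes back to [1, 7]. The main result, Theorem 3.2, is proved independently of it.

**Theorem 3.1.** *Let $A$ be SPD, let $P$ be any $n\times n_c$ matrix of rank $n_c$, with $0<n_c<n$, and assume that $X$ in (2.6) is SPD. Then*

$$1-\frac1{\mu_X}\ \le\ \rho(E_{TG})\ \le\ \max\Big(\lambda_{\max}(X^{-1}A)-1,\ 1-\frac1{\mu_X}\Big), \tag{3.1}$$

*and $\rho(E_{TG})=1-1/\mu_X$ if $\lambda_{\max}(X^{-1}A)\le1$. For every SPD matrix $D$,*

$$\mu_X\le\lambda_{\max}(D^{-1}X)\,\mu_D . \tag{3.2}$$

*If $M_1=M_2=\omega^{-1}D$, $\nu_1+\nu_2=1$ and $\omega^{-1}\ge\lambda_{\max}(D^{-1}A)$, then $\rho(E_{TG})=1-\omega/\mu_D$.*

*Proof.* By a cyclic permutation of its factors, $E_{TG}$ has the same eigenvalues as the singular matrix $(I-\pi_A)(I-X^{-1}A)$. Let $\lambda\ne0$ and $\mathbf v\ne0$, possibly complex. Applying (2.2) first with $B=A$ and then with $B=X$, we get

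$$
\begin{aligned}
&\lambda\mathbf v=(I-\pi_A)(\mathbf v-X^{-1}A\mathbf v)\\
\Longleftrightarrow\quad&(1-\lambda)\mathbf v-X^{-1}A\mathbf v\in\mathcal R(P)\ \text{ and }\ P^TA\mathbf v=0\\
\Longleftrightarrow\quad&X^{-1}A\mathbf v=(I-\pi_X)(1-\lambda)\mathbf v .
\end{aligned} \tag{3.3}
$$

The last line forces $\lambda\neq1$. Hence the eigenvalues of $E_{TG}$ are $0$ and the numbers $1-1/\theta$, where $\theta$ runs through the nonzero eigenvalues of $X(I-\pi_X)\mathbf v=\theta A\mathbf v$. By (2.3) and (2.4), these $\theta$ are positive and the largest is $\mu_X$. So $1-1/\mu_X$ is an eigenvalue of $E_{TG}$, and every nonzero eigenvalue $\lambda$ is real and at most $1-1/\mu_X$.

For such a $\lambda$, take $\mathbf v$ real in (3.3). By the middle line, $A\mathbf v$ is orthogonal to $(1-\lambda)\mathbf v-X^{-1}A\mathbf v$, so

$$1-\lambda=\frac{\mathbf v^TAX^{-1}A\mathbf v}{\mathbf v^TA\mathbf v}\le\lambda_{\max}(X^{-1}A).$$

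This proves (3.1). If $\lambda_{\max}(X^{-1}A)\le1$, no eigenvalue is negative, and therefore $\rho(E_{TG})=1-1/\mu_X$.

Inequality (3.2) follows from (2.3) and $\|\cdot\|_X^2\le\lambda_{\max}(D^{-1}X)\|\cdot\|_D^2$. In the last statement $X=\omega^{-1}D$, so $\mu_X=\mu_D/\omega$ and $\lambda_{\max}(X^{-1}A)\le1$. ∎

The upper bound in (3.1) is printed as an equality in [5, Theorem 3.1], but it can be strict. For $A=I$, $P=(1\ \ 0)^T$ and one smoothing step with $X=\operatorname{diag}(2/3,1)$, one has $E_{TG}=0$, whereas the bound is $1/2$. By (3.1), equality does hold whenever the maximum is attained by its second term.

We turn to the local analysis. Suppose that

$$A=A_b+A_r,\qquad A_b=\operatorname{blockdiag}\big(A^{(1)},\dots,A^{(n_c)}\big), \tag{3.4}$$

where $A_b$ and $A_r$ are symmetric nonnegative definite and $A^{(k)}$ has order $n^{(k)}$.

As observed in [5], such a splitting is easy to find when $A$ is diagonally dominant. Put in $A_b$ the off-diagonal entries internal to the aggregates, and share the diagonal so that both terms remain diagonally dominant with nonnegative diagonal. The theorem itself does not require diagonal dominance.

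**Theorem 3.2** (Napov and Notay). *Let $A$ be SPD with a splitting (3.4), let $P$ have the form (2.1), and let $D=\operatorname{blockdiag}(D^{(1)},\dots,D^{(n_c)})$ be SPD, with $D^{(k)}$ of order $n^{(k)}$. Set*

$$\pi_D^{(k)}=\mathbf p^{(k)}\big(\mathbf p^{(k)T}D^{(k)}\mathbf p^{(k)}\big)^{-1}\mathbf p^{(k)T}D^{(k)} .$$

*Define $\mu_D^{(k)}=0$ if $n^{(k)}=1$, and otherwise*

$$\mu_D^{(k)}=\sup_{\mathbf x\in\mathbb R^{n^{(k)}}\setminus\mathcal N(A^{(k)})}\frac{\mathbf x^TD^{(k)}(I-\pi_D^{(k)})\mathbf x}{\mathbf x^TA^{(k)}\mathbf x}. \tag{3.5}$$

*Then*

$$\mu_D\le\max_{k=1,\dots,n_c}\mu_D^{(k)}. \tag{3.6}$$

*Furthermore, $\mu_D^{(k)}$ is finite if and only if $\mathcal N(A^{(k)})\subset\operatorname{span}\{\mathbf p^{(k)}\}$. When this holds and $n^{(k)}>1$,*

$$\mu_D^{(k)}=\max_{\mathbf x\in\mathcal R(A^{(k)})\setminus\{0\}}\frac{\mathbf x^TD^{(k)}(I-\pi_D^{(k)})\mathbf x}{\mathbf x^TA^{(k)}\mathbf x}. \tag{3.7}$$

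If $n^{(k)}>1$ and $A^{(k)}=0$, the set in (3.5) is empty. We then read $\mu_D^{(k)}=\infty$, as the finiteness criterion requires.

*Proof.* By (2.3) applied to one aggregate, the numerator in (3.5) is

$$f_k(\mathbf x)=\min_{c\in\mathbb R}\|\mathbf x-c\,\mathbf p^{(k)}\|_{D^{(k)}}^2 .$$

Whenever $\mu_D^{(k)}$ is finite,

$$f_k(\mathbf x)\le\mu_D^{(k)}\,\mathbf x^TA^{(k)}\mathbf x\qquad\text{for all }\mathbf x\in\mathbb R^{n^{(k)}}. \tag{3.8}$$

Indeed, if $n^{(k)}=1$, both sides vanish. Otherwise, this inequality between quadratic forms holds by definition outside the proper subspace $\mathcal N(A^{(k)})$, hence everywhere by continuity.

To prove (3.6), we may assume that $\bar\mu=\max_k\mu_D^{(k)}$ is finite. The minimization in (2.3) separates over the aggregates, so

$$\mathbf v^TD(I-\pi_D)\mathbf v=\sum_kf_k(\mathbf v^{(k)})\le\bar\mu\,\mathbf v^TA_b\mathbf v\le\bar\mu\,\mathbf v^TA\mathbf v , \tag{3.9}$$

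which is (3.6).

If $\mu_D^{(k)}$ is finite and $\mathbf x\in\mathcal N(A^{(k)})$, then (3.8) gives $f_k(\mathbf x)=0$, that is, $\mathbf x\in\operatorname{span}\{\mathbf p^{(k)}\}$.

Conversely, let $\mathcal N(A^{(k)})\subset\operatorname{span}\{\mathbf p^{(k)}\}$ and $n^{(k)}>1$, so that $A^{(k)}\ne0$. The quotient in (3.5) is unchanged when $\mathbf x$ is rescaled or shifted by a vector of $\mathcal N(A^{(k)})$. It therefore takes all its values on the unit sphere of $\mathcal N(A^{(k)})^\perp=\mathcal R(A^{(k)})$. It is continuous on this compact set, so it has a finite maximum there, which is (3.7). ∎

The form (3.8) of the local estimate also appears, as a test for accepting an aggregate, in [6]. Substituting (3.6) into Theorem 3.1 gives the local bound on the convergence factor.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, suppose that $X$ is SPD and that $\bar\mu=\max_k\mu_D^{(k)}$ is finite. Then*

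$$\rho(E_{TG})\le\max\Big(\lambda_{\max}(X^{-1}A)-1,\ 1-\frac1{\lambda_{\max}(D^{-1}X)\,\bar\mu}\Big).$$

*For a single smoothing step with $\omega^{-1}D$, where $\omega^{-1}\ge\lambda_{\max}(D^{-1}A)$, one has $\rho(E_{TG})\le1-\omega/\bar\mu$.*

## 4. Scope of the estimate

**4.1. More general prolongations.** The proof of Theorem 3.2 does not use the dimension of $\operatorname{span}\{\mathbf p^{(k)}\}$. One may replace this line by any subspace $V_k\subset\mathbb R^{n^{(k)}}$, take $\mathcal R(P)=V_1\oplus V_2\oplus\cdots$, and let $\pi_D^{(k)}$ be the $D^{(k)}$-orthogonal projector onto $V_k$. Statement and proof remain valid if "$n^{(k)}=1$" is read as "$V_k=\mathbb R^{n^{(k)}}$" and "$n^{(k)}>1$" as its negation. This covers several coarse vectors per aggregate. With $V_k=\{0\}$, it also covers unknowns left outside the aggregation, which are allowed in [4].

**4.2. Sharpness of the bound.** For $A$, $P$ and $D$ as in Theorem 3.2, some splitting always makes (3.6) an equality. Take

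$$A^{(k)}=\mu_D^{-1}D^{(k)}(I-\pi_D^{(k)}).$$

These blocks are symmetric nonnegative definite. By (2.4) and the equality in (3.9), so is $A_r=A-A_b$. The quotient in (3.5) is then identically $\mu_D$ on each aggregate with $n^{(k)}>1$, and such an aggregate exists because $n_c<n$. Thus $\mu_D$ is the minimum of $\max_k\mu_D^{(k)}$ over all splittings (3.4). This does not help to compute $\mu_D$, but it shows that any overestimate comes from the choice of splitting alone.

## 5. Closing remarks

All three assertions of the Napov–Notay theorem have been proved under their original hypotheses. Summing (3.8) gives the global bound, and evaluating it on a null vector gives the necessary condition for finiteness. Sufficiency and the maximum formula follow from compactness of a sphere. For an SPD global smoother, the passage to the convergence factor rests on the two equivalences (3.3).
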